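\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Guaranteed Transient Behavior and Zero-Error Regulation for Strict-Feedback Systems with Bounded Time-Varying Parameters: A Short Proof with One Adaptive Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a parametric strict-feedback system with smooth regressors vanishing at the origin, bounded parameters that may vary arbitrarily fast, and a control gain of known sign bounded away from zero. Ye and Song showed that adaptive feedback can drive every initial state to zero while the output stays in a prescribed funnel, the input and update laws stay bounded, and the adaptive parameters converge. We give a short proof of this result by using a simpler controller. It adapts one gain at a bounded rate, and that rate is dominated like any other perturbation. The analysis then reduces to one scalar differential inequality. Parameter estimates, tuning functions, the radius of the parameter set and higher derivatives of the performance function are not needed. An independent appendix treats the original controller, under the regularity conditions implicit in its original analysis.
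\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} object of this note is the strict-feedback system
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot x_i=\phi_i^{\top}(\underline x_i)\theta(t)+x_{i+1},\qquad 1\le i<n,\\
\dot x_n=\phi_n^{\top}(\underline x_n)\theta(t)+b(t)u,\\
y=x_1,
\end{array}\right.
\end{equation}
with scalar input $u$ and measured state $x\in\mathbb R^n$. For any vector we write $\underline x_i=[x_1,\dots,x_i]^\top$. The known maps $\phi_i:\mathbb R^i\to\mathbb R^q$ are smooth and vanish at the origin. The signals $\theta$ and $b$ are unknown.

\begin{assumption}[Feedback path]\label{A1}
The function $\theta:[0,\infty)\to\mathbb R^q$ is piecewise continuous and bounded. No bound need be known.
\end{assumption}

\begin{assumption}[Input path]\label{A2}
The function $b$ is locally integrable and has a known constant sign. Moreover, $|b(t)|\ge|\ell_b|>0$ for an unknown constant $\ell_b$ of that sign.
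\end{assumption}

Chen and Astolfi \cite{CA} regulated \eqref{system} by \emph{congelation of variables}: one estimates a constant $\ell_\theta$ and damps the remainder $\theta(t)-\ell_\theta$, for which a bound is known. Ye and Song \cite[Theorem~2]{YS} added a performance funnel that is valid for all initial states. Their proof carries a vector estimate $\hat\theta$ through a recursion of tuning functions and Lyapunov functions. A separate last step introduces an estimate $\hat\rho$ of $1/\ell_b$.

Later designs add components in order to treat further difficulties. Tan, Wu and Liu \cite{TWL} study event-triggered regulation without a funnel. They remove the known bound by means of a third estimate and a second family of tuning functions. Golestani \emph{et al.} \cite{G} avoid differentiating virtual controls by using filters and adaptive laws at every stage, with a funnel that must contain the initial error. The closest work in method is that of Karafyllis, Krstic and Aslanidis \cite{KKA}, who combine nonlinear damping with one increasing gain. Their update law has a deadzone and tolerates persistent disturbances. It brings the output to an assigned neighborhood of zero, while exact convergence is guaranteed only if the limiting gain is large enough.

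Here we prove that all the guarantees of \cite[Theorem~2]{YS} can be achieved, for every system and funnel considered there, by a different and simpler controller. The proof has three steps:
$i)$ a change of coordinates absorbs the funnel;
$ii)$ one short induction selects pure damping terms that dominate everything else, including the rate of adaptation;
$iii)$ all conclusions are read off from
\[
\beta\dot V\le-2V+\frac Ck\,\frac{V}{1+V},\qquad \dot k=\frac{V}{1+V},
\]
where $\beta$ is the performance function, $k$ the gain, $V$ a sum of squares and $C$ an unknown constant. The complete proof consists of Lemmas~\ref{L1} and~\ref{L2} and Section~\ref{S5}. It uses only calculus and the basic existence and continuation theorem for differential equations.

Several ingredients are classical. Damping the derivative of an adaptive parameter is the idea of the modular designs in \cite{KKK}. Domination with one adaptive parameter is used in \cite{LQ}, and arguments with a monotone gain go back at least to \cite{WB}. The reciprocal distance to the boundary comes from funnel control \cite{IRS}, and scaling by powers of a time function is familiar from prescribed-time control \cite{SWHK}. Our contribution is to use the same saturated quantity $V/(1+V)$ as the update law and as the residual left by the damping, which makes the rest of the machinery unnecessary.

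The theorem in \cite{YS} is phrased for the particular feedback constructed there. The Appendix gives a direct verification for that feedback as well, under conditions that \cite{YS} uses implicitly. The main text does not depend on it.

\section{Preliminaries}
Solutions are understood in the sense of Carath\'eodory, and relations involving time derivatives hold almost everywhere.

\subsection{The Two Functions and the Coordinate Transformation}
\begin{definition}\label{D1}
A performance function is a differentiable $\beta:[0,\infty)\to(0,\infty)$ such that $\beta(0)=1$ and $\beta,\dot\beta$ are bounded.
\end{definition}

\begin{definition}\label{D2}
A normalized function is a continuously differentiable, increasing bijection $\psi:[0,\infty)\to[0,1)$.
\end{definition}

The associated funnel is
\[
\digamma_\beta=\{(t,x_1):\ t\ge0,\ \psi(|x_1|)<\beta(t)\}.
\]
Its defining condition is $|x_1|<\psi^{-1}(\beta(t))$, with $\psi^{-1}=+\infty$ on $[1,\infty)$. It imposes nothing at $t=0$.

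\begin{remark}
These definitions include the performance functions of \cite[Theorem~2]{YS} and the restrictions to $[0,\infty)$ of its normalized functions. Both are required there to have $n\ge2$ derivatives. As in the definition given in \cite{YS}, $\beta$ need not be monotone and may tend to zero.
\end{remark}

Put $\bar\beta=\sup\beta\ge1$ and $M=\max\{1,\sup|\theta|,\sup|\dot\beta|\}$. The constant $M$ appears only in the analysis. Inside the funnel define
\begin{equation}\label{xi}
\eta=\frac{\beta}{\beta-\psi(|x_1|)},\qquad
\xi_1=\frac{\eta x_1}{\beta^{n}},\qquad
\xi_i=\frac{x_i}{\beta^{n+1-i}}\quad(2\le i\le n).
\end{equation}
We write $\xi=\underline\xi_n$ and $\xi_{n+1}=bu$.

\begin{lemma}\label{L1}
There are a constant $L$ and a continuous nondecreasing function $\Lambda$, depending only on the regressors, $\psi$ and $\bar\beta$, such that along any solution of \eqref{system} inside the funnel, for $1\le i\le n$,
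\begin{gather}
1\le\eta\le1+L|\xi_1|,\qquad |\underline x_i|\le\bar\beta^{\,i-1}\beta^{n+1-i}|\underline\xi_i|,\label{back}\\
\beta\dot\xi_i=a_i\xi_{i+1}+f_i,\qquad
1\le a_i\le\Lambda(|\underline\xi_i|),\qquad
|f_i|\le M\Lambda(|\underline\xi_i|)\,|\underline\xi_i|.\label{normal}
\end{gather}
\end{lemma}

\textit{Proof:} Clearly $\eta\ge1$, which gives the bound on $\underline x_i$. Since $\eta-1=\eta\psi(|x_1|)/\beta$, we may take $L=\bar\beta^{\,n-1}\sup_{s>0}\psi(s)/s<\infty$. Differentiating \eqref{xi} gives the equation in \eqref{normal} with
\[
f_i=a_i\beta^{i-n}\phi_i^\top\theta-c_i\dot\beta\xi_i,\qquad
a_1=\eta\big(1+\beta^{n-1}|\xi_1|\psi'(|x_1|)\big),\qquad c_1=n-1+\eta,
\]
and $a_i=1$, $c_i=n+1-i$ for $i\ge2$. We have $a_1\ge1$, and by \eqref{back} both $a_1$ and $c_1$ are bounded by a continuous function of $|\xi_1|$. Finally, $\phi_i(0)=0$, the mean value inequality and \eqref{back} give
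\[
\beta^{i-n}|\phi_i(\underline x_i)|\le\bar\beta^{\,i}\,|\underline\xi_i|\max_{|p|\le\bar\beta^n|\underline\xi_i|}\|D\phi_i(p)\|.
\]
These bounds provide $\Lambda$. $\hfill\blacksquare$

\subsection{Control Objective}
We seek one adaptive controller under which, for every $x(0)$, the output remains in $\digamma_\beta$, the adaptive parameters converge, and the input and update laws are bounded. The closed loop must also be asymptotically stable in the sense established in \cite{YS}: $x(t)\to0$ for every initial state, and there is a Lyapunov stable equilibrium with $x=0$. In that design, as in ours, $x=0$ is an equilibrium for every value of the adaptive parameters, so no single equilibrium is attractive.

\section{Motivating Example}
Take $\dot x=b(t)u+\theta(t)x$ with $\psi=\tanh$. Write
\[
z=\xi_1=\frac{x}{\beta-\tanh|x|},\qquad \sigma=\frac{|z|}{\sqrt{1+z^2}},\qquad g=1+z^2 .
\]
The formulas in the proof of Lemma~\ref{L1} give $\beta\dot z=a_1bu+f_1$ and
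\[
|f_1+z|\le(\bar\beta+2)M(1+|z|)|z|\le M_1g\sigma,\qquad M_1=\sqrt2(\bar\beta+2)M.
\]
Choose $u=-\sgn(b)kg^2z$ and $\dot k=\sigma^2$, with $k(0)>0$. Completing the square,
\[
\beta z\dot z+z^2\le M_1\sigma g|z|-|\ell_b|kg^2z^2\le\frac{M_1^2}{4|\ell_b|k}\,\sigma^2 .
\]
Because $\sigma\le1$, the variable $z$ is bounded however small the gain is. Because $\sigma\le|z|$, it decays exponentially once the gain is large, so the gain cannot grow without bound. We now obtain the same inequality for every $n$.

\section{Design for High-Order Systems}
Given smooth positive functions $g_i$ on $\mathbb R^{1+i}$, set $\alpha_0=0$ and define recursively
\begin{equation}\label{z}
z_i=\xi_i-\alpha_{i-1},\qquad \alpha_i=-k\,g_i^2(k,\underline z_i)\,z_i,\qquad 1\le i\le n.
\end{equation}
With $z=\underline z_n$, the controller is
\begin{equation}\label{u}
u=\sgn(b)\,\alpha_n,\qquad \dot k=\sigma^2,\qquad \sigma=\frac{|z|}{\sqrt{1+|z|^2}},\qquad k(0)>0 .
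\end{equation}
By \eqref{normal},
\begin{equation}\label{dz}
\beta\dot z_i=a_i\xi_{i+1}+h_i,\qquad h_i:=f_i-\beta\dot\alpha_{i-1}.
\end{equation}
Since $s/\sqrt{1+s^2}$ is increasing and less than one, any choice of the $g_i$ gives
\begin{equation}\label{key}
|\underline z_i|\le\sqrt{1+|\underline z_i|^2}\;\sigma,\qquad 0\le\dot k\le\sigma<1 .
\end{equation}
Thus $\underline z_i$ and $\dot k$ are bounded by multiples of $\sigma$ whose coefficients do not involve $z_{i+1},\dots,z_n$. This observation replaces the tuning functions.

\begin{lemma}\label{L2}
The functions $g_1,\dots,g_n$ can be chosen, using only the regressors, $\psi$ and $\bar\beta$, so that every closed-loop solution inside the funnel satisfies
\begin{equation}\label{dom}
|h_i+a_{i-1}z_{i-1}+z_i|\le Mg_i\sigma,\qquad 1\le i\le n,
\end{equation}
where $a_0z_0=0$.
\end{lemma}

\textit{Proof:} Suppose that $g_1,\dots,g_{i-1}$ have been fixed. Write $v=O_i(w)$ if $|v|\le G(k,\underline z_i)\,w$ for a continuous function $G$ determined by $\Lambda$, $\bar\beta$ and $g_1,\dots,g_{i-1}$. The same $G$ must serve for all $\theta$, $b$, all solutions and all later choices of $g_i,\dots,g_n$. We show that $h_i=O_i(M\sigma)$, assuming inductively that $h_j=O_j(M\sigma)$ for $j<i$.

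By \eqref{key}, $\underline z_i$ and $\beta\dot k$ are $O_i(\sigma)$. By \eqref{z}, so is $\underline\xi_i$, which is then also $O_i(1)$. Hence \eqref{normal} gives $a_j=O_i(1)$ for $j\le i$, and $f_i=O_i(M\sigma)$. The partial derivatives of $\alpha_{i-1}$ are already fixed continuous functions of $(k,\underline z_{i-1})$, so
\[
h_i=f_i-\frac{\partial\alpha_{i-1}}{\partial k}\,\beta\dot k-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial z_j}\,(a_j\xi_{j+1}+h_j)=O_i(M\sigma).
\]
This includes the first step, where $h_1=f_1$. Since $M\ge1$, the left side of \eqref{dom} is therefore at most $MG(k,\underline z_i)\sigma$ for such a function $G$. Take for $g_i$ any smooth positive majorant of $G$. $\hfill\blacksquare$

\section{Stability Analysis}\label{S5}
On the set where $(t,x_1)\in\digamma_\beta$ and $k>0$, the controller is continuous in $t$ and locally Lipschitz in $(x,k)$. Each initial condition thus determines a unique maximal solution in this set, defined on some $[0,T)$.

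Let $V=|z|^2$ and $m=\min\{1,|\ell_b|\}$. Multiply \eqref{dz} by $z_i$ and sum, using $\xi_{i+1}=z_{i+1}+\alpha_i$ for $i<n$, $\xi_{n+1}=|b|\alpha_n$ and $a_i\ge1$. By \eqref{dom},
\[
\tfrac12\beta\dot V+V
\le\sum_{i=1}^n\Big(z_i(h_i+a_{i-1}z_{i-1}+z_i)-mkg_i^2z_i^2\Big)
\le\sum_{i=1}^n\Big(M\sigma g_i|z_i|-mkg_i^2z_i^2\Big)
\le\frac{nM^2\sigma^2}{4mk}.
\]
With $C=nM^2/(2m)$, this reads
\begin{equation}\label{main}
\beta\dot V\le-2V+\frac Ck\,\dot k,\qquad \dot k=\frac V{1+V}\le\min\{1,V\}.
\end{equation}

\textit{Existence and confinement.} By \eqref{main}, $V$ decreases whenever it exceeds $C/(2k(0))$. Hence
\[
V\le\bar V:=\max\Big\{V(0),\frac{C}{2k(0)}\Big\},\qquad k(0)\le k(t)\le k(0)+t .
\]
If $T$ were finite, then $k$, $z$ and hence $\xi$ would be bounded. By \eqref{back}, $x$ would be bounded and $\beta-\psi(|x_1|)=\beta/\eta$ would be bounded away from zero. The solution would stay in a compact subset of its domain, contrary to maximality. So $T=\infty$, and the output never leaves $\digamma_\beta$.

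\textit{Boundedness.} From the first time, if any, at which $k\ge C$, \eqref{main} gives $\beta\dot V\le-V$, and so
\begin{equation}\label{late}
\bar\beta\dot V\le-V\le-\dot k .
\end{equation}
In all cases, therefore, $k\le\max\{k(0),C\}+\bar\beta\bar V$, and the nondecreasing function $k$ converges. Now $(k,z)$ stays in a compact set, so $u$ is bounded. By \eqref{z} and \eqref{back}, there is a constant $c$, uniform over this compact set, such that
\begin{equation}\label{xV}
|x|^2\le c\,\beta V .
\end{equation}

\textit{Convergence.} The function $V\le(1+\bar V)\dot k$ is integrable, so $\liminf_{t\to\infty}\beta V=0$. By \eqref{main}, $\frac{d}{dt}(\beta V)\le NV$ with $N=M+C/k(0)$. Thus
\[
(\beta V)(t)\le(\beta V)(s)+N\int_s^\infty V,\qquad t\ge s .
\]
The right side can be made arbitrarily small by the choice of $s$. Hence $\beta V\to0$, and $x\to0$ by \eqref{xV}.

\textit{Stability.} Fix $k^*>C$. For initial data near $(0,k^*)$, \eqref{late} holds from $t=0$. Then $V(t)\le V(0)$ and $0\le k(t)-k(0)\le\bar\beta V(0)$, so \eqref{xV} holds with a common $c$. Since $V(0)\to0$ as $(x(0),k(0))\to(0,k^*)$, this equilibrium is Lyapunov stable.

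We have proved the following theorem.

\begin{theorem}\label{T1}
Let system \eqref{system} satisfy Assumptions~\ref{A1} and~\ref{A2}, and let $\beta,\psi$ be as in Definitions~\ref{D1} and~\ref{D2}. Apply the controller \eqref{z}--\eqref{u} with the functions $g_i$ of Lemma~\ref{L2}. Then, for every $x(0)\in\mathbb R^n$ and $k(0)>0$:
\begin{enumerate}
\item the solution exists on $[0,\infty)$, and $|y(t)|<\psi^{-1}(\beta(t))$ for all $t\ge0$;
\item $x(t)\to0$ as $t\to\infty$;
\item the only adaptive parameter, $k$, has a finite limit;
\item the state and the input are bounded on $[0,\infty)$, and $0\le\dot k<1$.
\end{enumerate}
Moreover, every equilibrium $(x,k)=(0,k^*)$ with $k^*>C$ is Lyapunov stable. $\hfill\blacksquare$
\end{theorem}

\begin{remark}
The saving over \cite{YS} comes from cancelling no term of the dynamics. There is consequently no splitting of $\theta$ or $b$, no estimation error in $V$, no cross term between stages to compensate, and no special last step. The controller reads $\beta(t)$ but none of its derivatives. It does not use the radius of the parameter set.
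\end{remark}

\begin{remark}
If $\inf\beta>0$, then $1/\beta$, $\eta$, $k$ and the $g_i$ are all bounded along each solution. As in \cite{YS}, exact regulation is then obtained with bounded gains. If $\beta\to0$, the scaling \eqref{xi} is unbounded, but the input is still bounded. Domination can be conservative, and we make no claim that our control effort is smaller than that of \cite{YS}.
\end{remark}

\section{Conclusion}
For strict-feedback systems with bounded time-varying parameters and a control gain of known sign bounded away from zero, one adaptive gain suffices for global funnel confinement and exact regulation. The proof rests on two bounds for the update rate. The bound $\dot k\le1$ keeps the transformed state bounded while the gain is small. The bound $\dot k\le V$ forces decay once the gain is large.

\appendix[The Two-Estimate Controller of Ye and Song]
Here we verify the guarantees for the feedback of \cite{YS} itself. The Lyapunov function is theirs, and the cancellation is the classical one for tuning functions \cite{KKK}. One summation replaces the stepwise analysis, and Barbalat's lemma is not needed. The symbols $z_i$ and $\alpha_i$ are redefined.

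Let $n\ge2$, and let $|\theta(t)-\ell_\theta|\le\delta$ with $\delta$ known. The argument of \cite{YS} implicitly uses the following conditions, to define its smooth factorizations and symmetric funnel and to bound its virtual controls.
\begin{itemize}
\item[(H)] The odd extension of $\psi$ is smooth with $\psi'>0$; $\inf\beta>0$ and $\beta\le1$; and $\beta$ has bounded derivatives up to order $n$.
\end{itemize}

Set $z_1=\beta\psi(x_1)/(\beta^2-\psi^2(x_1))$. For $i\ge2$ set $z_i=x_i-\alpha_{i-1}$, where $\alpha_{i-1}$ is a function of $\underline x_{i-1},\hat\theta,\beta,\dots,\beta^{(i-1)}$. On the funnel the first relation has the inverse
\begin{equation}\label{inv}
\psi(x_1)=\frac{2\beta z_1}{1+\sqrt{1+4z_1^2}} .
\end{equation}
With $x_{n+1}=bu$, the chain rule gives
\[
\dot z_i=p_ix_{i+1}+d_i+w_i^\top\theta-v_i\dot{\hat\theta}.
\]
Here $p_1=\partial z_1/\partial x_1>0$, $d_1=\dot\beta\,\partial z_1/\partial\beta$, $w_1=p_1\phi_1$ and $v_1=0$. For $i\ge2$, $p_i=1$ and
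\[
v_i=\frac{\partial\alpha_{i-1}}{\partial\hat\theta},\qquad
w_i=\phi_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}\phi_j,\qquad
d_i=-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}x_{j+1}-\sum_{j=0}^{i-1}\frac{\partial\alpha_{i-1}}{\partial\beta^{(j)}}\beta^{(j+1)} .
\]
Fix constants $k_i,\gamma,\epsilon>0$ and $\Gamma=\Gamma^\top>0$. With $p_0z_0=0$, put
\[
\tau_i=\Gamma\sum_{j\le i}w_jz_j,\qquad
\Omega_i=p_{i-1}z_{i-1}+d_i+w_i^\top\hat\theta-v_i\tau_i-\sum_{j<i}z_jv_j\Gamma w_i .
\]
Write $w_i=p_iW_i^\top\underline z_i$ and $\Omega_n=\bar\Omega^\top z$ with smooth $W_i$ and $\bar\Omega$. The controller of \cite{YS} is\footnote{The constants $\epsilon_\psi$ and $\epsilon_\Omega$ of \cite{YS} are both taken equal to $\epsilon$. For $n=2$, the term $z_{n-1}$ in their $\Omega$ must carry the factor $p_1$, as it does in their Step~2.}
\begin{equation}\label{old}
\begin{aligned}
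&p_i\alpha_i=-(k_i+\zeta_i)z_i-\Omega_i\quad(i<n),\qquad
\zeta_i=\tfrac12\big(\delta p_i(|W_i|_{\mathsf F}^2+1)+(n-i)\delta+1/\epsilon\big),\\
&u=-\hat\rho\kappa z_n,\qquad \kappa=k_n+\zeta_n+\tfrac\epsilon2|\bar\Omega|^2,\qquad
\dot{\hat\theta}=\tau_n,\qquad \dot{\hat\rho}=\gamma\sgn(b)\kappa z_n^2 .
\end{aligned}
\end{equation}
By induction, $w_i$, $\Omega_i$ and $\alpha_i$ are smooth and vanish at $\underline x_i=0$, equivalently at $\underline z_i=0$. The factorizations therefore exist, by the formula $F(z)=\int_0^1DF(sz)\,ds\;z$ for $F(0)=0$.

\begin{proposition}
Suppose that Assumptions~\ref{A1} and~\ref{A2}, the bound $|\theta-\ell_\theta|\le\delta$ and (H) hold, and that $\ell_b\hat\rho(0)>0$. Then every solution of \eqref{system}, \eqref{old} exists on $[0,\infty)$, its output stays in $\digamma_\beta$, and $x\to0$. The estimates converge, and $u,\dot{\hat\theta},\dot{\hat\rho}$ are bounded. The equilibrium $(x,\hat\theta,\hat\rho)=(0,\ell_\theta,1/\ell_b)$ is Lyapunov stable.
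\end{proposition}

\textit{Proof:} Splitting $\sum_{i,j}z_iv_i\Gamma w_jz_j$ into its parts $j\le i$ and $j>i$ gives
\[
\sum_iz_iv_i\tau_n=\sum_iz_i\Big(v_i\tau_i+\sum_{j<i}z_jv_j\Gamma w_i\Big).
\]
Substitute $x_{i+1}=z_{i+1}+\alpha_i$ for $i<n$ and use this identity. The terms $p_iz_iz_{i+1}$ cancel in pairs, leaving
\[
z^\top\dot z=-\sum_{i<n}(k_i+\zeta_i)z_i^2+z_n(bu+\Omega_n)+\sum_iz_iw_i^\top(\theta-\hat\theta).
\]
Young's inequality gives
\[
z_n\Omega_n+\sum_iz_iw_i^\top(\theta-\ell_\theta)
\le\frac\epsilon2|\bar\Omega|^2z_n^2+\frac{|z|^2}{2\epsilon}+\frac\delta2\sum_ip_i\big(|W_i|_{\mathsf F}^2z_i^2+|\underline z_i|^2\big)
=\frac\epsilon2|\bar\Omega|^2z_n^2+\sum_i\zeta_iz_i^2 .
\]
The estimate $\hat\rho$ keeps the sign of $b$, so $b\hat\rho\ge\ell_b\hat\rho$. Hence
\[
z^\top\dot z\le-\sum_ik_iz_i^2+(\ell_\theta-\hat\theta)^\top\Gamma^{-1}\tau_n+(1-\ell_b\hat\rho)\kappa z_n^2 .
\]
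This says that $\dot E\le-\sum_ik_iz_i^2$ for
\[
E=\frac12|z|^2+\frac12(\ell_\theta-\hat\theta)^\top\Gamma^{-1}(\ell_\theta-\hat\theta)+\frac{(1-\ell_b\hat\rho)^2}{2\gamma|\ell_b|}.
\]
Thus $z,\hat\theta,\hat\rho$ are bounded and $|z|^2$ is integrable. By \eqref{inv}, $|\psi(x_1)|\le r\beta\le r$ for some $r<1$. By (H) and $x_i=z_i+\alpha_{i-1}$, all the smooth functions above are then evaluated on compact subsets of their domains. So the solution is global and stays in the funnel, and
\[
|x|+|u|\le c|z|,\qquad |\dot{\hat\theta}|+|\dot{\hat\rho}|\le c|z|^2,
\]
with $c$ uniform over bounded values of $E(0)$. The update laws are therefore bounded and integrable, and the estimates converge. Since $E$ converges too, so does $|z|^2$, and its limit is zero because it is integrable. Hence $x\to0$. Stability follows from $E(t)\le E(0)$ and $|x|\le c|z|$. $\hfill\blacksquare$

\end{document}
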